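# Balancing Particles and Samples for Fredholm Integral Equations of the First Kind in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein gradient flow method for Fredholm equations of the first kind runs $N$ interacting particles on $M$ observations. We ask how $N$ and $M$ should be balanced. We answer this for the particle system at equilibrium on $d$-fold product problems, with a bounded, positive, identifiable kernel and with $N,M$ exponential in $d$. The system either compresses the data, solves the equation, or memorises the observations, and we find the sharp thresholds between these regimes. Under a non-degeneracy condition and for a small entropic penalty, there is an exponentially wide range of sample sizes in which a suitable $N\ll M$ gives vanishing total variation error, while $N=M$ and the mean-field limit both give error tending to one.

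## 1 Introduction

Crucinio, Doucet and Johansen (n.d.) approach the equation $\mu=\rho K$ through the Wasserstein gradient flow of $\mathrm{KL}(\mu,\rho K)-\alpha\,\mathrm{ent}(\rho)$, approximated with $N$ particles and a fixed sample of $M$ draws from $\mu$. They give an $O(1/M)$ bound for the effect of sampling over a finite time horizon. A comment in their manuscript sets this against a presumed $O(1/N)$ particle error as a guide to allocating effort. Such bounds suggest taking $N$ and $M$ of the same order, and that extra particles cost only time. Their constants, however, depend on bounds for the kernel, which are exponential in the dimension.

We ask what the particle system computes in high dimension for a given pair $(N,M)$. We consider $d$ independent copies of a problem with solution $\rho_\star$, and study the equilibrium law with $N\approx e^{dR}$ and $M\approx e^{dS}$. Let $(X,Y)\sim\rho_\star\otimes K$ and let $\lambda$ be the uniform distribution. The answer involves three numbers:

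$$I=\mathbb E\log\frac{K(X,Y)}{\mu(Y)},\qquad J=\mathbb E\log\frac{\max_xK(x,Y)}{\mu(Y)},\qquad h=\mathrm{KL}(\rho_\star,\lambda).\tag{1}$$

Under assumptions (A0)–(A3) of Section 3, we have $I<J$, and all but a vanishing proportion of the particles are either *idle*, with uniformly spread coordinates, or *active*. Theorems 6 and 9 give the following picture, where $a=\lim d\alpha$ and the error is the total variation distance between the fitted and the true law of the data.

| Regime | Exponents | Coordinates of an active particle | Limiting error |
|---|---|---|---|
| compression | $R<\min(I,S)$ | follow an optimal rate–distortion law at rate $R$ | $1$ |
| solution | $R>I$ and $S>\min(R,J)$ | follow $\rho_\star$ | $(1-1/(ah))_+$ |
| memorisation | $S<\min(R,J)$ | nearly maximise the likelihood of one observation | $1$ |

For $I<S<J$ this has three consequences.

- **More particles can destroy the reconstruction.** When $d\alpha\to0$, the error tends to $0$ for $I<R<S$ and to $1$ for $R>S$. It also tends to $1$ for $N=M$ (Theorem 10).
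- **The particle system can succeed where its target fails.** The exact minimiser of the penalised empirical functional has error tending to $1$ for every choice of $\alpha\ge0$ (Corollary 11).
- **The penalty does not prevent overfitting.** No choice of $\alpha$ repairs the memorisation regime. In the solution regime the penalty only makes a proportion of the particles idle.

Crucinio et al. (2022) prove ergodicity and error bounds for a stabilised version of the method, and Chen et al. (2022) prove propagation of chaos uniformly in time for mean-field Langevin dynamics. Both treat finite $N$ as a source of error. In fixed dimension the unpenalised target, the nonparametric maximum likelihood estimator (NPMLE), is nearly or exactly rate optimal for Gaussian mixtures (Saha and Guntuboyina, 2020; Wang and Li, 2026). For $N$-component mixtures, Li and Barron (1999) and Rakhlin et al. (2005) give upper bounds on the risk, and Lemma 7 adapts their two methods. These upper bounds do not locate the thresholds.

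When $\mu$ is known, $I$ is the classical threshold for the existence of a good $N$-point approximation (Wyner, 1975; Han and Verdú, 1993). Lemma 8 and Theorem 9(i) are versions of that result. The relation between mixture likelihoods and rate–distortion theory is also known (e.g. Yang et al., 2023), as is the empirical distribution of good source codes (Weissman and Ordentlich, 2005). The closest high-dimensional transitions we know of are those of Romanov et al. (2022), for recovering exponentially many random Gaussian centres, and of Biroli and Mézard (2024), for kernel density estimators. Our contribution is the joint diagram in $(N,M,\alpha)$ for interacting particles fitted to the data. We make no claim about the time needed to reach equilibrium.

## 2 Background

### 2.1 Fredholm Integral Equations and the Particle System

Let $K$ be a Markov density from $\mathbb X$ to $\mathbb Y$ and let $\mu=\rho_\star K$. The product problem has kernel $K_d(x,y)=\prod_{l\le d}K(x_l,y_l)$ and data law $\mu_d=\mu^{\otimes d}$. Write $\lambda_d=\lambda^{\otimes d}$, and let $\mu^M$ be the empirical measure of i.i.d. observations $Y^1,\dots,Y^M\sim\mu_d$. For $\rho\in\mathcal P(\mathbb X^d)$ put

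$$r(x,y)=\frac{K_d(x,y)}{\mu_d(y)},\qquad u_\rho(y)=\int r(x,y)\rho(dx),$$

$$\ell(\rho)=\int\log u_\rho\,d\mu^M,\qquad U_\rho(x)=\int\frac{r(x,y)}{u_\rho(y)}\mu^M(dy).$$

Then $\int u_\rho\,d\mu_d=\int U_\rho\,d\rho=1$, and $U_\rho\rho$ is the EM update of $\rho$. Up to a constant, the penalised empirical functional is

$$E(\rho)=-\ell(\rho)+\alpha\,\mathrm{KL}(\rho,\lambda_d).\tag{2}$$

For $\alpha>0$, the particle approximation of its gradient flow is

$$dX^i_t=\int\frac{\nabla K_d(X^i_t,y)}{\rho^N_tK_d(y)}\mu^M(dy)\,dt+\sqrt{2\alpha}\,dW^i_t,\qquad\rho^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},$$

which we keep in $\mathbb X^d$ by normal reflection (Tanaka, 1979). The drift is the gradient of $N\ell(\rho^N)$, so the invariant law is

$$\Pi(dx^1,\dots,dx^N)\propto\exp\big(N\ell(\rho^N)/\alpha\big)\prod_{i=1}^N\lambda_d(dx^i).\tag{3}$$

From now on $(X^1,\dots,X^N)\sim\Pi$ given the data, and probabilities refer to both sources of randomness. We abbreviate $u=u_{\rho^N}$ and $U=U_{\rho^N}$. The error of a reconstruction is

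$$\mathrm{err}(\rho)=\|\rho K_d-\mu_d\|_{\mathrm{TV}}=\int(1-u_\rho)_+\,d\mu_d.$$

### 2.2 Types and Concentration

The *type* of a vector is the empirical measure of its coordinates:

$$\tau(x)=\frac1d\sum_l\delta_{x_l},\qquad\tau(x,y)=\frac1d\sum_l\delta_{(x_l,y_l)}.$$

Our spaces are compact, so the 2-Wasserstein distance $W_2$ metrises weak convergence and makes the spaces of probability measures compact. We write $Q(f)=\int f\,dQ$.

Besides the Hoeffding and Chernoff bounds, we use four standard results. The first two are in Dembo and Zeitouni (1998, Section 6.2), and the others in Boucheron et al. (2013, Chapters 2 and 11).

- *Sanov's bound.* For closed $F$, $\limsup d^{-1}\log\nu^{\otimes d}\{\tau\in F\}\le-\inf_F\mathrm{KL}(\cdot,\nu)$.
- *The Donsker–Varadhan formula.* $\mathrm{KL}(Q,P)=\sup_f\{Q(f)-\log P(e^f)\}$, where $f$ ranges over continuous functions.
- *The maximal inequality.* Take $k\ge2$ averages, each of $M$ i.i.d. centred variables bounded by $B$ and with variance at most $v$. Their expected maximum is $O\big(\sqrt{v\log k/M}+B\log k/M\big)$.
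- *Symmetrisation and contraction.* If $\phi$ is Lipschitz, $\phi(0)=0$, and the $\xi_j$ are independent random signs, then for a bounded class of functions $f$,

$$\mathbb E\sup_f\int\phi(f)\,d(\mu^M-\mu_d)\le2\,\mathrm{Lip}(\phi)\,\mathbb E\sup_f\frac1M\sum_j\xi_jf(Y^j).$$

## 3 Variational Approach

Our assumptions concern a single coordinate.

**(A0)** $\mathbb X\subset\mathbb R^n$ is compact and convex with non-empty interior, $\mathbb Y\subset\mathbb R^m$ is compact, and $0<h<\infty$.

**(A1)** $K$ is continuous and strictly positive on $\mathbb X\times\mathbb Y$. Both $K$ and $\nabla K$ are Lipschitz in $x$, uniformly in $y$.

**(A2)** The map $\rho\mapsto\rho K$ is injective on $\mathcal P(\mathbb X)$.

**(A3)** If $Y\sim\mu$ and $X$ almost surely maximises $K(\cdot,Y)$, then the law of $X$ is not $\rho_\star$.

Assumptions (A0)–(A2) are in force throughout. We invoke (A3) only to show that memorisation is harmful. It excludes problems that are already solved by inverting each observation separately.

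All limits are taken as $d\to\infty$, with

$$d^{-1}\log N\to R\in(0,\infty],\qquad d^{-1}\log M\to S\in(0,\infty),$$

and $\alpha$ may depend on $d$. The three regimes are those of the table in Section 1. Constants $C,c>0$ do not depend on $d$, and inequalities are asserted for large $d$.

A random quantity is *negligible* if, for some $c$, it is at most $e^{-cd}$ with probability tending to one. If a deterministic set has exponentially small $\mu_d$-measure, then its $\mu^M$-measure is negligible by Markov's inequality.

Put $\iota(x,y)=\log(K(x,y)/\mu(y))$, $\bar\iota(y)=\max_x\iota(x,y)$ and $\bar r(y)=\max_xr(x,y)$. By (A1), $\iota$ is continuous, bounded in absolute value by some $b>0$, and $L$-Lipschitz in $x$. Also

$$\log r(x,y)=d\,\tau(x,y)(\iota),\qquad\log\bar r(y)=d\,\tau(y)(\bar\iota).$$

Give $\mathbb X^d$ the distance $\max_l|x_l-x_l'|$. Moving $x$ by $d^{-2}$ changes $\log r$ by at most $L/d$. There is a $d^{-2}$-net with at most $e^{Cd\log d}$ points, and by convexity every ball of radius $d^{-2}$ has $\lambda_d$-measure at least $e^{-Cd\log d}$.

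### 3.1 The Limiting Variational Problem

For $Q\in\mathcal P(\mathbb X\times\mathbb Y)$ with marginals $Q_X,Q_Y$, define

$$\mathcal I(Q)=\mathrm{KL}(Q,Q_X\otimes\mu),\qquad\mathcal I_S(Q)=\min\{S,\mathcal I(Q)\}.$$

The functional $\mathcal I$ is convex and lower semicontinuous, and it is the mutual information when $Q_Y=\mu$. Moreover,

$$\mathcal I(Q)-Q(\iota)=\mathrm{KL}(Q,Q_X\otimes K)\ge0.\tag{4}$$

By (A2), the only $Q$ with $Q_Y=\mu$ that attains equality is $Q_\star=\rho_\star\otimes K$, for which $\mathcal I(Q_\star)=I$.

We have $0<I<J$. Indeed, either equality would force $K(x,\cdot)=\mu$ for $\rho_\star$-almost every $x$. Then $\rho_\star$ would be a point mass by (A2), contradicting $h<\infty$.

The particles will be governed by the problem

$$\gamma=\max\big\{Q(\iota)-\mathcal I_S(Q):\ Q_Y=\mu,\ \mathcal I_S(Q)\le R\big\}.\tag{5}$$

Informally, a particle can have joint type $Q$ with a proportion $e^{-d\mathcal I_S(Q)}$ of the sample. The truncation at $S$ appears because it can always attend to a single observation. The constraint says that there are enough particles to cover the sample.

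The objective in (5) is upper semicontinuous on a non-empty compact set. Its set $\mathcal O$ of maximisers is therefore non-empty and compact.

**Proposition 1.**

(i) *In the compression regime, $\mathcal O$ is the set of solutions of the rate–distortion problem $\min\{Q(-\log K):Q_Y=\mu,\ \mathcal I(Q)\le R\}$.*

(ii) *In the solution regime, $\gamma=0$ and $\mathcal O=\{Q_\star\}$.*

(iii) *If $S<J$ and $S\le R$, then $\gamma=J-S$, and $\mathcal O$ consists of the laws of pairs $(X,Y)$ in which $Y\sim\mu$ and $X$ maximises $K(\cdot,Y)$.*

*Proof.* If $R<S$, the constraint is $\mathcal I\le R$, and the objective is the concave function $Q(\iota)-\mathcal I(Q)$.

In case (i), $Q_\star$ is infeasible. A maximiser with $\mathcal I<R$ could be improved by mixing it with $Q_\star$, so all maximisers have $\mathcal I=R$ and $Q(\iota)=\gamma+R$. Every feasible $Q$ has $Q(\iota)\le\gamma+R$, and equality implies $Q\in\mathcal O$. This proves (i).

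In case (ii), $Q_\star$ is feasible. If $R<S$, the claim follows from (4). If $S>J$, it follows from (4) and the fact that any $Q$ with $\mathcal I(Q)\ge S$ has value at most $J-S<0$.

In case (iii) the constraint on $\mathcal I_S$ is void. The value is at most $0$ if $\mathcal I(Q)\le S$, and equals $Q(\iota)-S\le J-S$ otherwise. The laws with $Q(\iota)=J$ are exactly those described. They exist by measurable selection and have $\mathcal I\ge J>S$ by (4). □

## 4 Equilibrium of the Particle System

For $\eta>0$, call $x\in\mathbb X^d$

- *$\eta$-active* if $W_2(\tau(x,Y^j),\mathcal O)<\eta$ for some observation $Y^j$;
- *$\eta$-idle* if $W_2(\tau(x),\lambda)<\eta$.

We show that nearly every particle is of one of these two kinds. At equilibrium, inserting a further particle cannot improve the likelihood much. This forces a lower bound on $u$ at most observations, and a counting argument then excludes every joint type outside $\mathcal O$.

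### 4.1 Inserting a Particle

Let $v=Nu=\sum_kr(X^k,\cdot)$, $v_i=v-r(X^i,\cdot)$ and $w_i=r(X^i,\cdot)/v$. Define

$$G(z)=N\int\log\Big(1+\frac{r(z,y)}{v(y)}\Big)\mu^M(dy),\qquad\Gamma=\max_zG(z),$$

and define $G_i,\Gamma_i$ in the same way with $v_i$ in place of $v$. These are finite-$N$ analogues of the gradient function of Lindsay (1983).

By (3), given the data and the other particles, $X^i$ has density $e^{G_i/\alpha}/Z_i$ with respect to $\lambda_d$, where $Z_i$ is the normalising constant. Concavity of the logarithm gives $G_i\ge\Gamma_i/2$ on the ball of radius $d^{-2}$ around a maximiser. Since also $G_i\ge0$,

$$Z_i\ge\max\big\{1,\ \exp\big(\Gamma_i/(2\alpha)-Cd\log d\big)\big\}.\tag{6}$$

**Lemma 2.**

(i) *We have $\mathbb E\Gamma\le C(1+\alpha)d\log d$ and $\mathrm{KL}(\mathrm{Law}(X^1),\lambda_d)\le Cd/\alpha$.*

(ii) *Let $B\subset\mathbb X^d$ depend only on the data. If $\mathbb E\lambda_d(B)\to0$ or $\alpha d\log d\to0$, then*

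$$\rho^N(B)\le Cd^3\int_BU\,d\rho^N+o_P(1).$$

*Proof.* We have $-\log(1-w)\le w(1-\log(1-w))$ on $[0,1)$, and $(1-w_i)^{-1}\le1+e^{2bd}$. Therefore

$$G_i(X^i)=-N\int\log(1-w_i)\,d\mu^M\le Cd\,U(X^i).\tag{7}$$

By exchangeability $\mathbb EU(X^1)=1$, so $\mathbb EG_1(X^1)\le Cd$.

The expected divergence of the conditional law of $X^1$ from $\lambda_d$ equals $\mathbb EG_1(X^1)/\alpha-\mathbb E\log Z_1$. It is non-negative, which together with (6) and $\Gamma\le\Gamma_1$ gives the first bound in (i). It is also at most $Cd/\alpha$, which gives the second by convexity.

For (ii), the inequality $\log(1+t)\ge t\log2$ on $[0,1]$ gives $\sum_{k\ne1}G_1(X^k)\ge N\log2$. Hence $\Gamma_1\ge\log2$, and (6) yields

$$\mathbb P\big(X^1\in B,\ G_1(X^1)\le d^{-2}\big)\le\mathbb E\lambda_d(B)\,\min\big\{e^{1/(\alpha d^2)},\ e^{Cd\log d-1/(4\alpha)}\big\}.\tag{8}$$

The first term of the minimum is at most $e$ when $\alpha\ge d^{-2}$. The second tends to zero when $\alpha<d^{-2}$, and more generally when $\alpha d\log d\to0$. So (8) tends to zero under either hypothesis. By (7), the proportion of indices with $X^i\in B$ and $G_i(X^i)>d^{-2}$ is at most $Cd^3\int_BU\,d\rho^N$. □

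**Lemma 3.** *In each of the three regimes, if $\alpha\le d^2$, then $\mu^M\{u<e^{d(\gamma-\epsilon)}\}$ is negligible for every $\epsilon>0$.*

*Proof.* By Lemma 2(i) we may work on the event $\Gamma\le d^4$.

*Memorisation regime.* Evaluating $G$ at a maximiser of $r(\cdot,Y^j)$ gives

$$\log\Big(1+\frac{\bar r(Y^j)}{Nu(Y^j)}\Big)\le\frac{M\Gamma}N\qquad\text{for all }j.\tag{9}$$

Since $R>S$, the right side is at most $1$, and so $u(Y^j)\ge\bar r(Y^j)/(2M\Gamma)$. By Hoeffding's inequality, $\bar r\ge e^{d(J-\epsilon/2)}$ outside a set of negligible $\mu^M$-measure. As $\gamma=J-S$, the claim follows.

*The other two regimes.* We can choose $Q$ with $Q_Y=\mu$ such that

$$\mathcal I(Q)<R,\qquad Q(\iota)-\mathcal I(Q)>\gamma-\epsilon/2,\qquad f=\log\frac{dQ}{d(Q_X\otimes\mu)}\ \text{ is bounded}.$$

In the solution regime take $Q_\star$. In the compression regime, start from a maximiser and round $X$ to a fine finite net, which does not increase $\mathcal I$. Then mix in a small multiple of the product of the marginals.

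Fix $0<\delta<\epsilon/6$ with $\mathcal I(Q)+2\delta<R$, and let

$$D_y=\{z:\ \tau(z,y)(\iota)\ge Q(\iota)-\delta,\ \ \tau(z,y)(f)\le\mathcal I(Q)+\delta\}.$$

By the Hoeffding and Markov inequalities, $Q^{\otimes d}(D_y\mid y)\ge1/2$ outside a set of $y$ of exponentially small $\mu_d$-measure. Whenever this inequality holds,

$$Q_X^{\otimes d}(D_y)\ge\tfrac12e^{-d(\mathcal I(Q)+\delta)}.$$

Let $A$ be the set of such $y$ with $u(y)<e^{d(\gamma-\epsilon)}$. For $y\in A$ and $z\in D_y$, both $r(z,y)/u(y)$ and $N$ exceed $e^{d(\mathcal I(Q)+2\delta)}$. Since $N\log(1+t/N)\ge\min(N,t)\log2$,

$$d^4\ge\Gamma\ge\int G\,dQ_X^{\otimes d}\ge\frac{\log2}2\,e^{\delta d}\mu^M(A).$$

Thus $\mu^M(A)$ is negligible. □

### 4.2 Counting Observations

The next two results do not use the law (3). They hold simultaneously for all positions of the particles.

**Lemma 4.** *Let $Q\in\mathcal P(\mathbb X\times\mathbb Y)$ and $\epsilon>0$. There is an open neighbourhood $V$ of $Q$ such that, with probability tending to one,*

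$$\sup_x\mu^M\{y:\tau(x,y)\in V\}\le e^{-d(\mathcal I_S(Q)-\epsilon)}.$$

*Proof.* Put $s=\mathcal I_S(Q)-\epsilon/2$. Choose a continuous $f$ with $Q(f)-\log(Q_X\otimes\mu)(e^f)>s$, and set

$$g(x,y)=f(x,y)-\log\int e^{f(x,\cdot)}d\mu.$$

Jensen's inequality gives $Q(g)>s$. Take $V=\{P:P(g)>s'\}$ with $s<s'<Q(g)$. By uniform continuity, $\tau(x,y)\in V$ implies $\tau(x',y)(g)>s$, where $x'$ is the point of the $d^{-2}$-net nearest to $x$.

For fixed $x'$ we have $\int e^{d\tau(x',y)(g)}\mu_d(dy)=1$. The number of observations with $\tau(x',Y^j)(g)>s$ is therefore binomial with mean at most $k=Me^{-ds}$, and it exceeds $2k$ with probability at most $e^{-k/3}$. Since $s\le S-\epsilon/2$, we have $k\ge e^{\epsilon d/3}$. A union bound over the net completes the proof. □

**Proposition 5.** *For any $R,S$ and $\eta>0$ there are $\epsilon,c>0$ such that, with probability tending to one,*

$$\int_{\{x\text{ not }\eta\text{-active}\}}U_\rho\,d\rho\le\mu^M\{u_\rho<e^{d(\gamma-\epsilon)}\}+e^{-cd}$$

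*for all $\rho$ supported on at most $N$ points. If $R=\infty$, this holds for all $\rho\in\mathcal P(\mathbb X^d)$.*

*Proof.* Consider the probability measure $r(x,y)u_\rho(y)^{-1}\rho(dx)\mu^M(dy)$, whose marginals are $U_\rho\rho$ and $\mu^M$. Let $\omega_\epsilon(V)$ be the mass it gives to

$$\{\tau(x,y)\in V,\ u_\rho(y)\ge e^{d(\gamma-\epsilon)}\}.$$

It suffices to bound $\omega_\epsilon(F)$ for the compact set $F=\{Q:W_2(Q,\mathcal O)\ge\eta\}$. Note that $\omega_\epsilon$ decreases as $\epsilon$ decreases. By a finite covering, it is then enough to find, for each $Q\notin\mathcal O$, some $\epsilon$ and a neighbourhood $V$ with $\sup_\rho\omega_\epsilon(V)$ negligible. There are three cases.

If $Q_Y\ne\mu$, choose $V$ whose second marginals stay away from $\mu$, and apply Sanov's bound.

If $\mathcal I_S(Q)>R$, then $R<\infty$. Given $y$, each of the $N$ atoms has conditional mass at most one. With $V$ from Lemma 4,

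$$\omega_\epsilon(V)\le Ne^{-d(\mathcal I_S(Q)-\epsilon)}.$$

Otherwise $Q$ is feasible in (5), and $Q(\iota)-\mathcal I_S(Q)<\gamma$. Shrink the neighbourhood from Lemma 4 so that $P(\iota)<Q(\iota)+\epsilon$ on it. Then $r/u_\rho\le e^{d(Q(\iota)-\gamma+2\epsilon)}$ on the set defining $\omega_\epsilon(V)$, and

$$\omega_\epsilon(V)\le e^{d(Q(\iota)-\mathcal I_S(Q)-\gamma+3\epsilon)}.$$

The last two bounds are exponentially small for small $\epsilon$. □

### 4.3 Location of the Particles

**Theorem 6.** *Assume (A0)–(A2) and fix $\eta>0$. In each of the three regimes, and for every sequence $\alpha>0$, the proportion of particles that are neither $\eta$-active nor $\eta$-idle tends to zero in probability. If $\alpha d\log d\to0$, the proportion of $\eta$-active particles tends to one.*

*Proof.* We treat the subsequences with $\alpha>d^2$ and $\alpha\le d^2$ separately. The $\eta$-idle points have $\lambda_d$-measure tending to one.

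If $\alpha>d^2$, Lemma 2(i) and Pinsker's inequality show that $X^1$ is $\eta$-idle with probability tending to one. This suffices by exchangeability.

If $\alpha\le d^2$, Lemma 3 and Proposition 5 show that the points which are not $\eta$-active have negligible $U\rho^N$-mass. Apply Lemma 2(ii) to the set of points that are neither active nor idle. For the last assertion, apply it to the set of points that are not active. □

## 5 Accuracy of the Reconstruction

Types do not determine the error, since even a single point can have nearly the type of $\rho_\star$. To show that the error is small, we need to control the likelihood to within $o(1)$. Define

$$T_\epsilon=\{y:W_2(\tau(y),\mu)\le\epsilon\},\qquad\mathcal B_\epsilon=\{\nu:W_2(\nu K,\mu)\le2\epsilon\},\qquad B_\epsilon=\{x:\tau(x)\in\mathcal B_\epsilon\}.$$

By (A2), the compact sets $\mathcal B_\epsilon$ decrease to $\{\rho_\star\}$ as $\epsilon\downarrow0$. Lower semicontinuity then gives $h_\epsilon:=\inf_{\mathcal B_\epsilon}\mathrm{KL}(\cdot,\lambda)\uparrow h$. By Sanov's bound,

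$$\mu_d(T_\epsilon^c)\le e^{-cd},\qquad\lambda_d(B_\epsilon)\le e^{-d(h_\epsilon-o(1))}.\tag{10}$$

If $Y\sim K_d(x,\cdot)$ and $f$ is continuous, then $\tau(x,Y)(f)$ has mean $(\tau(x)\otimes K)(f)$ and variance at most $\|f\|_\infty^2/d$. Hence $W_2(\tau(Y),\tau(x)K)\to0$ in probability, uniformly in $x$. It follows that, uniformly in $\rho$,

$$\rho(B_{\epsilon/4})-o(1)\le\rho K_d(T_\epsilon)\le\rho(B_\epsilon)+o(1).\tag{11}$$

In particular, $\rho(B_\epsilon)\to0$ implies $\mathrm{err}(\rho)\to1$.

### 5.1 Likelihood Estimates

The solution regime is the union of two regions, in which overfitting is excluded for different reasons. When $S>R$ there are too few parameters, and when $S>J$ no typical observation has enough influence.

**Lemma 7.** *Let $\phi\ge\log$ be Lipschitz on $[0,\infty)$, and let $\rho$ be a random probability measure, possibly depending on the data. Suppose that either $S>J$, or $S>R$ and $\rho$ is the empirical measure of $N$ points. Then, for all small $\epsilon$,*

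$$\mathbb E\ell(\rho)\le\mathbb E\int_{T_\epsilon}\phi(u_\rho)\,d\mu_d+o(1).$$

*Proof.* Since $|\log u_\rho|\le bd$, the set $T_\epsilon^c$ contributes $o(1)$ to the expected integral of $\log u_\rho$ against either $\mu^M$ or $\mu_d$.

In the case $S>R$, round each point to the $d^{-2}$-net. This leaves $e^{CNd\log d}$ configurations, so the maximal inequality gives

$$\mathbb E\int\log u_\rho\,d(\mu^M-\mu_d)\le Cd\sqrt{Nd\log d/M}+2L/d\to0.$$

Now use $\log\le\phi$.

In the case $S>J$, fix $J<J'<S$ and take $\epsilon$ so small that $\bar r\le e^{dJ'}$ on $T_\epsilon$. Apply symmetrisation and contraction to $\phi-\phi(0)$ and the functions $\mathbf 1_{T_\epsilon}u_\rho$. As $u_\rho$ is linear in $\rho$,

$$\mathbb E\int_{T_\epsilon}\phi(u_\rho)\,d(\mu^M-\mu_d)\le C\,\mathbb E\sup_x\frac1M\sum_j\xi_j\mathbf 1_{T_\epsilon}(Y^j)\,r(x,Y^j).$$

Up to $o(1)$, the supremum can be restricted to an $e^{-2bd}$-net, which has at most $e^{Cd^2}$ points. Each summand is bounded by $e^{dJ'}$. Its variance is also at most $e^{dJ'}$, because $\int r(x,\cdot)\,d\mu_d=1$. By the maximal inequality the right side tends to zero. □

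**Lemma 8.** *Let $R>I$ and $\theta\in(0,1]$. Let $\tilde\rho$ be the empirical measure of $N$ points drawn, independently of each other and of the data, from*

$$\pi_\theta=\theta\rho_\star^{\otimes d}+(1-\theta)\lambda_d.$$

*Then $\liminf\mathbb E\ell(\tilde\rho)\ge\log\theta$.*

*Proof.* Fix $I<I'<R$, and put $r'=r\mathbf 1\{r\le e^{dI'}\}$ and $p(y)=\int r'(x,y)\rho_\star^{\otimes d}(dx)\le1$. By Hoeffding's inequality,

$$\int(1-p)\,d\mu_d=Q_\star^{\otimes d}\{r>e^{dI'}\}$$

is exponentially small.

In $u_{\tilde\rho}(y)$, keep only the points drawn from the first component and replace $r$ by $r'$. The resulting lower bound has mean $\theta p(y)$ and variance at most $e^{dI'}/N$. For every $\delta\in(0,1)$, the event $u_{\tilde\rho}(Y^1)<(1-\delta)\theta$ therefore has exponentially small probability. Since $\log u_{\tilde\rho}\ge-bd$ always, the claim follows. □

### 5.2 The Limiting Error

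For $a\in[0,\infty]$ let $\theta_a=\min\{1,1/(ah)\}$.

**Theorem 9.** *Assume (A0)–(A2). The following limits hold in probability.*

(i) *In the compression regime, $\mathrm{err}(\rho^N)\to1$ for every sequence $\alpha>0$.*

(ii) *In the solution regime, if $d\alpha\to a\in[0,\infty]$, then $\mathrm{err}(\rho^N)\to1-\theta_a$. For small $\eta$, the proportion of $\eta$-active particles tends to $\theta_a$.*

(iii) *In the memorisation regime, if (A3) holds, then $\mathrm{err}(\rho^N)\to1$ for every sequence $\alpha>0$.*

*Proof.* (i) Fix $R<R'<R''<I$. For small $\epsilon$, every $x\in B_\epsilon$ has $(\tau(x)\otimes K)(\iota)>R''$. Let $A_x=\{y:r(x,y)>e^{dR'}\}$. Then $K_d(x,A_x)\to1$ uniformly on $B_\epsilon$, while $\mu_d(A_x)\le e^{-dR'}$ for all $x$. Outside $B_\epsilon$ we have $K_d(x,T_\epsilon^c)\to1$ uniformly. The set $T_\epsilon^c\cup\bigcup_iA_{X^i}$ therefore has $\mu_d$-measure tending to zero and $\rho^NK_d$-measure tending to one.

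(iii) By (A3) and Proposition 1, $\rho_\star$ is not the first marginal of any element of the compact set $\mathcal O$. Also $\rho_\star\ne\lambda$. For small $\epsilon$ and $\eta$, no point of $B_\epsilon$ is then $\eta$-active or $\eta$-idle. Theorem 6 gives $\rho^N(B_\epsilon)\to0$, and (11) applies.

(ii) Given the data, $\Pi$ minimises

$$P\mapsto-\int\ell\,dP+\frac\alpha N\mathrm{KL}(P,\lambda_d^{\otimes N}).$$

We compare it with $\pi_\theta^{\otimes N}$. By convexity, $\mathrm{KL}(\pi_\theta,\lambda_d)\le\theta dh$. Put $p=\mathbb E\rho^N(B_\epsilon)$. Superadditivity of relative entropy, convexity and data processing give

$$\frac1N\mathbb E\,\mathrm{KL}(\Pi,\lambda_d^{\otimes N})\ge\mathrm{KL}(\mathrm{Law}(X^1),\lambda_d)\ge p\log\frac1{\lambda_d(B_\epsilon)}-\log2.$$

Together with (10) and Lemma 8, this shows that for each $\theta\in(0,1]$,

$$-\mathbb E\ell(\rho^N)+\alpha d\,(p\,h_\epsilon-o(1))\le-\log\theta+\alpha d\,\theta h+o(1).\tag{12}$$

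Suppose first that $a=\infty$. Lemma 7 with $\phi(t)=t$ gives $\mathbb E\ell(\rho^N)\le1+o(1)$. Dividing (12) by $\alpha d$ gives $\limsup p\le\theta h/h_\epsilon$. Since $\theta$ is arbitrary, $p\to0$, and the error tends to one.

Now let $a<\infty$ and $\theta=\theta_a$. The function $\psi(t)=(t-1)^2/(2t+2)$ is Lipschitz on $[0,\infty)$ and satisfies $\psi(t)\le t-1-\log t$. Apply Lemma 7 with

$$\phi(t)=\log\theta+t/\theta-1-\psi(t/\theta).$$

Let $q=\mathbb E\rho^NK_d(T_\epsilon)$, so that $q\le p+o(1)$ by (11). Then (12) becomes

$$\mathbb E\int_{T_\epsilon}\psi(u/\theta)\,d\mu_d\le(q-\theta)\Big(\frac1\theta-ah\Big)+a(h-h_\epsilon)+o(1).$$

The first term on the right vanishes if $ah\ge1$. If $ah<1$ it is non-positive, because then $\theta=1\ge q$. The Cauchy–Schwarz inequality and $\int u\,d\mu_d=1$ now yield

$$\limsup\ \mathbb E\int_{T_\epsilon}|u-\theta|\,d\mu_d\le2\sqrt{a(h-h_\epsilon)}.\tag{13}$$

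Letting $\epsilon\downarrow0$ gives $\mathrm{err}(\rho^N)\to1-\theta$.

Finally, $\mathcal O=\{Q_\star\}$ and $\rho_\star\ne\lambda$. For small $\eta$ and $\epsilon$, Theorem 6, applied with a much smaller radius, shows that $\rho^N(B_\epsilon)$, $\rho^N(B_{\epsilon/4})$ and the proportion of $\eta$-active particles differ by $o_P(1)$. Their common limit is $\theta_a$. This follows from (11) and (13) if $a<\infty$, and from $p\to0$ if $a=\infty$. □

### 5.3 The Balanced Choice

When $S<J$, the choice $N=M$ lies on the boundary $R=S$, which the preceding theorems do not cover. For a small penalty it belongs with memorisation.

**Theorem 10.** *Assume (A0)–(A2), $N\ge M$, $R=S<J$ and $\alpha\log d\to0$. For every $\eta>0$, the proportion of particles that are neither $\eta$-active nor $\eta$-idle tends to zero in probability, with $\mathcal O$ as in Proposition 1(iii). If (A3) holds, then $\mathrm{err}(\rho^N)\to1$ in probability.*

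*Proof.* Say that particle $i$ is *free* if $w_i(Y^j)\le1/2$ for all $j$. Fix $\kappa\in(0,1)$, and let $H$ be the event that more than $\kappa N$ particles are free.

*On $H$.* A free particle has $G_i(X^i)\le2U(X^i)$. Since $\int U\,d\rho^N=1$, at least $\kappa N/2$ particles have $G_i(X^i)\le4/\kappa$. Take $\epsilon$ from Proposition 5. Exchangeability, $\Gamma\le\Gamma_1$ and (6) give

$$\begin{aligned}
\mathbb P(H,\ \Gamma>\epsilon d/3)&\le\frac2\kappa\,\mathbb P\big(G_1(X^1)\le4/\kappa,\ \Gamma_1>\epsilon d/3\big)\\
&\le\frac2\kappa\exp\Big(\frac{4/\kappa-\epsilon d/6}\alpha+Cd\log d\Big)\to0.
\end{aligned}$$

When $\Gamma\le\epsilon d/3$, inequality (9), which holds for any $N$ and $M$, gives $u(Y^j)\ge e^{-\epsilon d/3}\bar r(Y^j)/N$. Since $\gamma=J-S$, the quantity $\mathbf 1_H\,\mu^M\{u<e^{d(\gamma-\epsilon)}\}$ is negligible. By Proposition 5 and Lemma 2(ii), the proportion in question is $o_P(1)$ on $H$.

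*On $H^c$.* Put $\ell_0=\int\log(\bar r/N)\,d\mu^M$. Placing particle $j$ within $d^{-2}$ of a maximiser of $r(\cdot,Y^j)$, for each $j\le M$, gives $\ell\ge\ell_0-L/d$. These configurations have $\lambda_d^{\otimes N}$-measure at least $e^{-CNd\log d}$. Hence

$$\Pi(\ell<\ell_0-\kappa d)\le\exp\Big(N\Big[Cd\log d-\frac{\kappa d-L/d}\alpha\Big]\Big)\to0.$$

For each particle $i$ that is not free, choose $j(i)$ with $w_i(Y^{j(i)})>1/2$, and put $Q_i=\tau(X^i,Y^{j(i)})$. The indices $j(i)$ are distinct, and on $H^c$ they omit at most $\kappa M$ observations. Consider

$$\ell(\rho^N)-\ell_0=\frac1M\sum_j\log\frac{v(Y^j)}{\bar r(Y^j)}.$$

The term with index $j(i)$ is at most $\log2-d\,Q_i(\bar\iota-\iota)$, and every other term is at most $\log N$. Outside an event of vanishing probability, it follows that

$$\frac1N\sum_{i\text{ not free}}Q_i(\bar\iota-\iota)\le(S+2)\kappa.$$

By compactness there is $\delta>0$, independent of $\kappa$, such that $Q(\bar\iota-\iota)<\delta$ and $W_2(Q_Y,\mu)<\delta$ together imply $W_2(Q,\mathcal O)<\eta$. Only $o_P(M)$ observations have a type at distance $\delta$ or more from $\mu$. On $H^c$, the proportion of particles that are not $\eta$-active is thus at most $\kappa+(S+2)\kappa/\delta+o_P(1)$.

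Letting $\kappa\downarrow0$ proves the first claim. The second follows as in Theorem 9(iii). □

### 5.4 The Mean-Field Limit

The particle system is designed to approximate the minimiser of (2), which for $\alpha=0$ is an NPMLE. This minimiser behaves like the case $R=\infty$.

**Corollary 11.** *Assume (A0)–(A3). Let $\alpha\ge0$, and let $\hat\rho$ be a measurably chosen minimiser of (2) over $\mathcal P(\mathbb X^d)$. If $S<J$, then $\mathrm{err}(\hat\rho)\to1$ in probability for every sequence $\alpha$. If $S>J$ and $d\alpha\to a$, then $\mathrm{err}(\hat\rho)\to1-\theta_a$ in probability.*

*Proof.* Suppose $S>J$. Since $\ell(\pi_\theta)\ge\log\theta$, the inequality $E(\hat\rho)\le E(\pi_\theta)$ gives (12) for $\hat\rho$. Lemma 7 applies to $\hat\rho$, so the computation of the error in Theorem 9(ii) is unchanged.

Suppose $S<J$. Define $\mathcal O$ with $R=\infty$, and write $\hat U=U_{\hat\rho}$. For $\alpha>0$, the first-order condition is $\hat\rho\propto e^{\hat U/\alpha}\lambda_d$ (e.g. Chizat, 2022). For $\alpha=0$, it is $\hat U\le1$, with equality $\hat\rho$-almost everywhere (Lindsay, 1983).

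For $\alpha>0$, the bound (6) holds with $\hat U$ in place of $G_i$. As $\int\hat U\,d\hat\rho=1$, the argument of Lemma 2(i) gives $\mathrm{KL}(\hat\rho,\lambda_d)\le1/\alpha$ and

$$1\le\max\hat U\le2+C\alpha d\log d.$$

The last display also holds for $\alpha=0$.

Let $B$ be the set of points that are neither $\eta$-active nor $\eta$-idle. If $\alpha>d^2$, Pinsker's inequality gives $\hat\rho(B)\to0$. If $\alpha\le d^2$, the definition of $\hat U$ gives $u_{\hat\rho}(Y^j)\ge\bar r(Y^j)/(M\max\hat U)$. The conclusion of Lemma 3 therefore holds for $\hat\rho$, and $\int_B\hat U\,d\hat\rho$ is negligible by Proposition 5. Now

$$\hat\rho(B)\le d^2\int_B\hat U\,d\hat\rho+\hat\rho\big(B\cap\{\hat U\le d^{-2}\}\big).$$

The last term is zero for $\alpha=0$. For $\alpha>0$, its expectation is bounded by the right side of (8). So $\hat\rho(B)\to0$ in all cases, and we conclude as in Theorem 9(iii). □

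*Remark 12.* Assume (A0)–(A3), $I<R<S<J$ and $d\alpha\to0$. Theorem 9 and Corollary 11 give

$$\|\rho^NK_d-\hat\rho K_d\|_{\mathrm{TV}}\to1.$$

With this many observations, the particle system is accurate only while it remains far from its own mean-field limit.

## 6 Toy Example

We return to the Gaussian example of Crucinio, Doucet and Johansen. On $\mathbb X=\mathbb Y=[0,1]$, let $K(x,\cdot)$ and $\rho_\star$ be the densities $\mathcal N(x,\sigma_K^2)$ and $\mathcal N(1/2,\sigma_\rho^2)$, restricted to $[0,1]$ and renormalised.

Assumptions (A0) and (A1) are immediate. Up to a known positive factor, $\rho K$ is the Laplace transform of a fixed positive reweighting of $\rho$, which gives (A2). For $y$ near $0$, the function $K(\cdot,y)$ is strictly decreasing. The law of its maximiser therefore has an atom at $0$, which gives (A3). All our results thus apply.

To indicate the sizes involved, we neglect the truncation, so the following formulas are approximations. With $\sigma_\mu^2=\sigma_\rho^2+\sigma_K^2$,

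$$I\approx\frac12\log\frac{\sigma_\mu^2}{\sigma_K^2},\qquad J\approx I+\frac12,\qquad h\approx-\frac12\log(2\pi e\sigma_\rho^2).$$

The coordinates of an active particle have variance $\sigma_\mu^2(1-e^{-2R})$ under compression, $\sigma_\rho^2$ in the solution regime, and $\sigma_\mu^2$ under memorisation. For $I<S<J$, increasing $R$ widens the reconstruction continuously until it reaches the correct width at $R=I$. It keeps that width until $R=S$, where it jumps to the width of the blurred data.

The values $\sigma_\rho=0.043$ and $\sigma_K=0.045$ used in that manuscript give $I\approx0.32$, $J\approx0.82$ and $h\approx1.73$. With a suitable $N\ll M$, any sample exponent above about $0.32$ suffices. With $N=M$, or in the mean-field limit, the threshold is about $0.82$, a factor of roughly $e^{d/2}$ more observations.

## References

G. Biroli and M. Mézard. Kernel density estimators in large dimensions. *arXiv:2408.05807*, 2024.

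S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

F. Chen, Z. Ren, and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. *arXiv:2212.03050*, 2022.

L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *arXiv:2202.01009*, 2022.

F. Crucinio, A. Doucet, and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flow. Manuscript, n.d.

F. R. Crucinio, V. De Bortoli, A. Doucet, and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flows. *arXiv:2209.09936*, 2022.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.

J. Q. Li and A. R. Barron. Mixture density estimation. In *Advances in Neural Information Processing Systems*, 1999.

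B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *The Annals of Statistics*, 11(1):86–94, 1983.

A. Rakhlin, D. Panchenko, and S. Mukherjee. Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 9:220–229, 2005.

E. Romanov, T. Bendory, and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. *arXiv:2202.07707*, 2022.

S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *The Annals of Statistics*, 48(2):738–762, 2020.

H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9(1):163–177, 1979.

X. Wang and Z. Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. *arXiv:2611.31728*, 2026.

T. Weissman and E. Ordentlich. The empirical distribution of rate-constrained source codes. *IEEE Transactions on Information Theory*, 51(11):3718–3733, 2005.

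A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.

Y. Yang, S. Eckstein, M. Nutz, and S. Mandt. Estimating the rate-distortion function by Wasserstein gradient descent. In *Advances in Neural Information Processing Systems*, 2023.
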